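# Top-$k$ eXtreme Contextual Bandits with Learned Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

An arm hierarchy can reduce a contextual bandit with $A$ arms to one with $Z=O(\log A)$ effective arms, provided the learner is given the routing functions that steer beam search through the tree. We study the top-$k$ problem when the routing has to be learned from bandit feedback. We introduce the *routing index* $\kappa$, an explicit ratio of squared gap to variance over cuts of the tree, and show that it governs the regret.

We give an algorithm with regret $O(k\log A\sqrt{\kappa ZT\log|\mathcal F|})$ that uses an offline least-squares oracle and $\mathrm{polylog}(A)$ computation per round. For every reward shape with $\kappa\ge1$, we prove a lower bound that matches up to factors polynomial in $k$, $Z$ and $\log A$. For $k=1$ we identify the minimax regret as $\Theta(\sqrt{\kappa ZT\log|\mathcal F|})$ over a wide range of parameters, and we find the optimal price of not knowing $\kappa$. When the reward values are slightly random, the regret is $\mathrm{polylog}(A)\,T^{1/2+o(1)}$. Finally, we show that the hierarchy itself cannot be learned in this way: if the tree is one of $A$ known candidates, the regret can be $\Omega(\sqrt{AT\log|\mathcal F|})$ even for constant $\kappa$.

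## 1 Introduction

In a *contextual bandit*, a learner repeatedly sees a context, acts, and observes rewards only for what it chose. In search and recommendation, an action is a list of $k$ items from a catalogue of millions. If a known class $\mathcal F$ contains the mean reward function, regression-based algorithms achieve regret of order $\sqrt{kAT\log|\mathcal F|}$ (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022; Qin and Zhang, 2026b). At this scale, the dependence on the number of arms $A$ is prohibitive.

Sen et al. (2021) proposed to organize the arms in a tree. For each context, *routing functions* guide a beam search, and the mean reward is assumed to be nearly constant on each subtree that the search discards. This leaves $Z=O(\log A)$ effective arms, and $Z$ replaces $A$ in both the regret and the running time.

That reduction needs the routing functions in advance. They say where in the catalogue the relevant items for each query lie, which is much of what one wanted to learn. The experiments of Sen et al. train them on fully supervised data. Their paper leaves open the analysis of routing functions and hierarchies that are updated from the collected data.

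Two examples show what an answer must distinguish. Take a binary tree with an unknown best arm $a^*$.

- In the *needle*, $a^*$ has reward one and all other arms have reward zero.
- In the *staircase*, the reward of $a$ is proportional to the depth of the lowest common ancestor of $a$ and $a^*$.

Both fit the model with a beam of width one. The needle requires $\Omega(A)$ trials. The staircase can be climbed one level at a time, although at most an $A^{-1/2}$ fraction of its arms earn half of the optimal reward. We want to know which reward functions can be climbed, and whether this can be done when contexts never repeat and all generalization comes from regression.

Our **main contributions** are the following.

- We define the routing index $\kappa$ in Section 3.2. It is at least $A-1$ for the needle and $O(\log^2A)$ for the staircase. It is also small whenever the values of the effective arms are separated or slightly random (Proposition 1).
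- Algorithm 1 retrains the routing level by level in every epoch. Its regret exceeds the known-routing rate by a factor $O(\sqrt\kappa\log A)$ (Theorem 1). Only the true reward function needs a small index, so $\mathcal F$ may contain needles. An inefficient variant reduces the factor to $O(\sqrt\kappa)$ (Theorem 2).
- We prove that the dependence on $\sqrt\kappa$ is necessary for *each* reward shape (Theorem 3). Thus regret $\mathrm{polylog}(A)\sqrt{T\log|\mathcal F|}$ is achievable for a family of shapes exactly when its index is polylogarithmic (Corollary 2).
- For $k=1$, we show that Theorem 2 is optimal up to a constant, and that an unknown tree removes the whole benefit of the hierarchy (Theorem 4).

## 2 Related Work

**General Contextual Bandits:** Inverse gap weighting (IGW) is due to Abe and Long (1999). Foster and Rakhlin (2020) and Simchi-Levi and Xu (2022) extended it to general classes. Our Lemma 2 uses the factor-two induction of the latter, applied separately at each context as in Qin and Zhang (2026a). The routing index is an information ratio in the sense of Russo and Van Roy (2016). The decision-estimation coefficient (Foster et al., 2021) and its offline counterpart (Qin and Zhang, 2026a) express regret through a game over a model class. Our index is computed from the true reward alone, and it comes with an oracle-efficient algorithm and a lower bound for each shape.

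**Bandits on Trees:** The closest ideas appear in taxonomy bandits, which have no contexts. Slivkins (2011) and Bull (2015) split a node once they detect variation inside it. Their *quality* parameter requires the range of a node to be witnessed by two large subnodes. Our splitting rule follows the same principle, and Proposition 1(i) is a variance version of their condition. Jerge and Jana (2026) also detect within-node variation, under a margin assumption. These works give sufficient conditions, and they keep statistics for each node, which is not possible when every context has its own reward function.

**Learning in eXtreme Output Spaces:** Level-wise training of routers is standard in supervised tree methods (Prabhu et al., 2018; Zhuo et al., 2020). With bandit feedback, dependence on $A$ can be avoided by assuming known routing (Sen et al., 2021), assuming known linear arm features (Zhu et al., 2022), or competing with smoothed policies (Majzoubi et al., 2020; Zhu and Mineiro, 2022). On the staircase, smoothed benchmarks approach the optimum only when their regret bounds become polynomial in $A$.

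## 3 Top-$k$ eXtreme Contextual Bandits with Unknown Routing

### 3.1 The Problem

The pairs $(x_t,r_t)\in\mathcal X\times[0,1]^{\mathcal A}$ are i.i.d., where $|\mathcal A|=A$. Rewards of different arms may be dependent. The learner knows a finite class $\mathcal F$ of functions $\mathcal X\times\mathcal A\to[0,1]$. Our first two assumptions are those of Sen et al. (2021).

**Assumption 1 ($\epsilon$-Realizability).** For a known $\epsilon\ge0$, some $f^*\in\mathcal F$ satisfies $|\mathbb E[r_t(a)\mid x_t=x]-f^*(x,a)|\le\epsilon$ for all $x,a$.

**Feedback Model and Regret.** After seeing $x_t$, the learner chooses a set $\mathcal A_t$ of $k$ distinct arms. It observes $r_t(a)$ for the arms in a random subset $\Phi_t\subseteq\mathcal A_t$.

**Assumption 2.** Given $x_t$, $\mathcal A_t$ and the past, $\Phi_t$ is independent of $r_t$ and contains each $a\in\mathcal A_t$ with probability at least a known $c\in(0,1]$.

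The regret is
$$R(T)=\sum_{t=1}^T\mathbb E\Big[\max_{|S|=k}\sum_{a\in S}f^*(x_t,a)-\sum_{a\in\mathcal A_t}f^*(x_t,a)\Big].$$

**Arm Hierarchy.** The known tree $\mathcal T$ has internal nodes at depths $0,\dots,H-1$. Each node at depth $H-1$ has $m$ arms as children, and the other internal nodes have two children. Thus $A=m2^{H-1}$. We identify a node with the set of arms below it. We assume $m\ge2k$, which can be arranged by merging the lowest levels.

A *profile* is a function $\phi:\mathcal A\to[0,1]$. It has *width* at most $b$ if, at each depth, it is non-constant on at most $b$ nodes.

**Assumption 3 (Unknown Routing).** For a known $b$, every profile $f(x,\cdot)$ with $f\in\mathcal F$ and $x\in\mathcal X$ has width at most $b$.

Sen et al. call $f$ $(\mathcal T,g,b)$-*constant* if it is constant on every node discarded by a width-$b$ beam search with routing functions $g$. They require one known $g$ for the whole class. Assumption 3 says exactly that each $f$ is $(\mathcal T,g_f,b)$-constant for its own $g_f$. Indeed, the beam must keep all non-constant nodes, and conversely the indicator of non-constancy can serve as $g_f$.

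We write $Z=b(H+m)$, which bounds the number of effective arms.

**Regression Oracle.** The oracle minimizes the square loss over $\mathcal F$ on a given data set. An *evaluation* of a predictor at $x$ runs its beam search and returns its effective arms with their values.

### 3.2 The Routing Index

A *cut* $P$ is a partition of $\mathcal A$ into nodes, called *pieces*. Pieces may be single arms. An *allocation* is a distribution $q$ on $\mathcal A$ with $q(a)\le1/k$ for all $a$. *Playing* $q$ means choosing $k$ distinct arms so that each $a$ is included with probability $kq(a)$. Let $\mathcal Q(P)$ be the set of allocations that are uniform within each piece of $P$. Refining $P$ enlarges $\mathcal Q(P)$.

Write $q(u)=\sum_{a\in u}q(a)$, $\langle q,\psi\rangle=\sum_aq(a)\psi(a)$ and $\|\psi\|_q^2=\langle q,\psi^2\rangle$. Let $\mu_\phi(u)$ and $\sigma_\phi^2(u)$ be the mean and variance of $\phi$ at a uniformly random arm of $u$. Define
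$$\Delta_\phi(q)=\max_{|S|=k}\frac1k\sum_{a\in S}\phi(a)-\langle q,\phi\rangle,\qquad V_{\phi,P}(q)=\sum_{u\in P}q(u)\sigma^2_\phi(u),$$
$$G_\phi(P)=\min_{q\in\mathcal Q(P)}\Delta_\phi(q),\qquad \Delta^P_\phi(q)=\Delta_\phi(q)-G_\phi(P).$$
The gap $\Delta_\phi(q)$ is therefore the sum of the loss $G_\phi(P)$ from using the cut and the loss $\Delta_\phi^P(q)$ within the cut.

**Definition 1.** The *routing index* $\kappa(\phi)$ is the smallest $\kappa\ge0$ such that every cut $P$ has an allocation $q\in\mathcal Q(P)$ with
$$\Delta_\phi(q)^2\le\kappa\,V_{\phi,P}(q).\tag{1}$$

In words, any cut that loses reward must hide variance in pieces that are not too costly to play. The minimum exists by compactness and Proposition 1(i).

A *copy* of $\phi$ is a profile $\alpha+\beta\,\phi\circ\pi$, where $\beta>0$ and $\pi$ is an automorphism of $\mathcal T$. We think of the copies of $\phi$ as one reward *shape*. They all have the same width and index.

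**Proposition 1.**

(i) Let $S^*$ be a set of $k$ best arms. If $\phi(a)\le\mu_\phi(u)+\lambda\sigma_\phi(u)$ for all $a\in S^*$ and all nodes $u\ni a$, then $\kappa(\phi)\le\lambda^2$. In particular, $\kappa(\phi)\le A$ for every profile.

For the next two parts, let $\phi$ be constant on each piece of a cut with at most $Z$ pieces.

(ii) If the values on distinct pieces differ by at least $\eta\in(0,1]$, then $\kappa(\phi)\le4Z/\eta^2$.

(iii) If these values are independent with densities at most $1/\tau$, then for every integer $j\ge1$,
$$\mathbb P\big(\kappa(\phi)>8^{j+1}Z/\tau^2\big)\le Z2^{-j^2}.$$

For example, let $k=1$ and $m=2$. For the needle, the cut $\{\mathcal A\}$ gives $\kappa\ge A-1$. For the staircase with steps of height $1/H$, every proper ancestor of $a^*$ has variance at least $1/(4H^2)$, so $\kappa\le4H^2$.

### 3.3 IGW with Learned Routing

We need a form of IGW that can place several slots in one piece. Fix a cut $P$, a profile $\psi$ and a budget $\rho>0$. For each $w\in P$, let $p^w$ maximize $q(w)$ over all $q\in\mathcal Q(P)$ with $\Delta_\psi^P(q)\le\rho$. Set
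$$\mathsf{IGW}(P;\psi,\rho)=\frac1{|P|}\sum_{w\in P}p^w.$$
For $k=1$, a piece with estimated gap $d>0$ gets probability $\min\{1,\rho/d\}/|P|$.

To play this allocation, draw $w$ uniformly and start from the greedy allocation. Move mass into $w$ from the other pieces, lowest $\psi$-mean first, until no more fits or the budget is spent. This gives $p^w$. Round the numbers $kp^w(u)$ by systematic sampling, and draw that many distinct arms uniformly from each piece. The cost is $O(|P|\log|P|+k)$ operations.

> **Algorithm 1: eXtreme Top-$k$ Contextual Bandits with Learned Routing**
>
> **Argument:** $K\ge1$. Set $P_0\equiv\{\mathcal A\}$ and
> $$\rho_i=\sqrt{18c^{-1}KHZ\big(2^{-i}\log(e|\mathcal F|)+\epsilon^2\big)},\qquad i\ge0.$$
>
> For each epoch $l=1,2,\dots$:
>
> 1. Set $P_{l,0}\equiv\{\mathcal A\}$.
> 2. For each stage $h=0,\dots,H-1$:
>    - Let $Q_{l,h}(x)$ be the common refinement of $P_{l-1}(x)$ and $P_{l,h}(x)$. Set $\hat y_0\equiv0$.
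>    - For each block $i=1,\dots,l$, play $\mathsf{IGW}(Q_{l,h}(x_t);\hat y_{i-1}(x_t,\cdot),\rho_i)$ for $2^i$ rounds. Let $\hat y_i$ be the oracle's fit to the feedback of this block.
>    - Store $\hat f_{l,h}=\hat y_l$. Obtain $P_{l,h+1}(x)$ from $P_{l,h}(x)$ by splitting each depth-$h$ piece on which $\hat f_{l,h}(x,\cdot)$ is not constant.
> 3. Set $P_l=P_{l,H}$.

The cuts are computed on demand from the stored predictors. The cut $P_l(x)$ is the output of a beam search whose router at depth $h$ comes from $\hat f_{l,h}$. Refining by $P_{l-1}$ lets the algorithm keep exploiting the old routing while it trains the new one.

### 3.4 Regret of IGW with Learned Routing

Define
$$\mathsf B(T)=k\sqrt{Z/c}\,\Big(\sqrt{T\log(e|\mathcal F|)}+\epsilon T\Big),\qquad \delta_\kappa=\mathbb P_x\big(\kappa(f^*(x,\cdot))>\kappa\big).$$
For constant $c$, and up to a logarithm of $T$, $\mathsf B(T)$ is the bound of Sen et al. (2021) for known routing.

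**Theorem 1.** Under Assumptions 1–3, Algorithm 1 satisfies, for all $T$ and all $\kappa\ge1$,
$$R(T)\le O\Big(H\,\frac{K+\kappa}{\sqrt K}\,\mathsf B(T)\Big)+kT\delta_\kappa.$$
It makes $O(H\log^2(2T))$ oracle calls in total. Each round uses at most $2H$ predictor evaluations and $O(Z(H+\log Z))$ other operations.

The factor $(K+\kappa)/\sqrt K$ equals $2\sqrt\kappa$ when $K=\kappa$. The choice $K=1$ needs no knowledge of the index, and the factor is still polylogarithmic in $A$ whenever $\kappa$ is.

If computation is unrestricted, the factor $H$ can be removed.

**Theorem 2.** Under Assumptions 1–3, for every $K\ge1$ and $T$ there is an algorithm that satisfies, for all $\kappa\ge1$,
$$R(T)\le O\Big(\frac{K+\kappa}{\sqrt K}\,\mathsf B(T)\Big)+kT\delta_\kappa.$$

Both theorems are proved in Appendix A. The key observation is that a predictor which is constant on a node $u$ has mean squared error at least $\sigma_\phi^2(u)$ there. So the regression error bounds the variance hidden in the discarded nodes, and (1) turns this into a bound on lost reward. The algorithm never has to recover the true routing.

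Now take $j=\lceil\sqrt{\log_2(ZT)}\rceil$ in Proposition 1(iii) and $K=\kappa=8^{j+1}Z/\tau^2$. Then $\delta_\kappa\le1/T$, and Theorem 1 gives a guarantee with no assumption on the index.

**Corollary 1.** Let Assumptions 1–3 hold. Suppose that $f^*(x,\cdot)$ is constant on the pieces of an arbitrary unknown cut $P^*(x)$ with at most $Z$ pieces. Suppose also that, given $P^*(x)$, the values on the pieces are independent with densities at most $1/\tau$. Then Algorithm 1, with this $K$, has
$$R(T)=O\Big(\tau^{-1}H\sqrt Z\;3^{\sqrt{\log_2(ZT)}}\;\mathsf B(T)\Big).$$

## 4 Lower Bounds and Arm Hierarchy

In this section $\epsilon=0$. The bounds hold for all algorithms, including those that know $\mathcal F$ and the context distribution. The proofs are in Appendix C.

### 4.1 A Lower Bound for Every Reward Shape

If $\kappa(\phi)>0$, there is a cut on which (1) cannot be satisfied with any smaller constant. We call it a *bottleneck cut*. It has $G_\phi(P)>0$.

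**Theorem 3.** Let $\phi$ be any profile with $\kappa(\phi)\ge1$, let $P$ be a bottleneck cut, and let $1\le N\le T$ be integers. There is a class with $|\mathcal F|\le A^N$, all of whose profiles are copies of $\phi$, such that every algorithm has, for some $f^*\in\mathcal F$,
$$R(T)\ge2^{-13}\min\Big\{kT\,G_\phi(P),\ \sqrt{k\,\kappa(\phi)NT/c}\Big\}.$$

Theorems 2 and 3 together give the characterization.

**Corollary 2.** Let $\mathcal S$ be any set of profiles of width at most $b$, with $\kappa=\sup_{\phi\in\mathcal S}\kappa(\phi)>1$. Let $d$ be a positive integer multiple of $\log A$. Let $R^*(T)$ be the largest minimax regret of a class with $\log|\mathcal F|\le d$ whose profiles are copies of members of $\mathcal S$. For all sufficiently large $T$,
$$\Omega\Big(\sqrt{k/\log A}\Big)\le\frac{R^*(T)}{\sqrt{\kappa Td/c}}\le O\big(k\sqrt Z\big).$$

Suppose that $b$, $m$ and $1/c$ are polylogarithmic in $A$. Then regret $\mathrm{polylog}(A)\sqrt{Td}$ is achievable for $\mathcal S$ if and only if $\kappa$ is polylogarithmic. Whenever it is achievable, Algorithm 1 with $K=1$ achieves it without knowing $\mathcal S$.

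### 4.2 The Optimal Rate and Unknown Hierarchies

**Theorem 4.** Let $k=c=1$ and $m=2$, and let $N\ge A^8$ be an integer.

(i) *(Known tree.)* Let $b\ge2$, $\kappa\ge64$, $b\kappa\le\sqrt A$ and $R_0\ge\sqrt{T\log N}$. There is a class with $|\mathcal F|\le N^2$ whose profiles have width at most $b$ and index at most $\kappa$. It contains a function $f_0$ of index at most $45$ with the following property. Every algorithm with regret at most $R_0$ under $f_0$ has, under another member of the class,
$$R(T)=\Omega\big(\min\{T,\ \kappa ZT\log N/R_0\}\big).$$

(ii) *(Unknown tree.)* Let $A\ge2^{10}$. There are at most $A$ binary trees on $\mathcal A$ and a class with $|\mathcal F|\le N^2$ as follows. For each $f\in\mathcal F$, there is one tree on which all profiles of $f$ have width at most $2$ and index at most $45$. Yet every algorithm has, for some $f^*\in\mathcal F$,
$$R(T)=\Omega\big(\min\{T,\sqrt{AT\log N}\}\big).$$

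Take $R_0=\sqrt{\kappa ZT\log N}$ in (i). Together with Theorem 2, this shows that the minimax regret in this range of parameters is
$$\Theta\big(\min\{T,\sqrt{\kappa ZT\log|\mathcal F|}\}\big).$$
Taking $R_0$ of order $\sqrt{KZT\log N}$ shows that the trade-off between $\sqrt K$ and $\kappa/\sqrt K$ in Theorem 2 is also optimal. The rate in (ii) is the one that is achievable with no hierarchy at all.

## 5 Discussion

We have addressed both parts of the question of Sen et al. (2021). Routing can be learned from bandit feedback at a price set by the routing index, while the hierarchy in general cannot.

Some gaps remain. The two sides of Corollary 2 differ by a factor $\sqrt{kZ\log A}$, and we prove optimality up to constants only for $k=c=1$. We do not know whether an offline oracle must lose the factor $H$ in Theorem 1. Our bounds hold in expectation. Finally, the oracle fits routers and regressors jointly, which is typically a non-convex problem. The analysis uses only the width of its output and the error bound in Lemma 5(i), so any estimator with these two properties can replace it.

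## A Top-$k$ Analysis

**Notation:** We fix a context $x$, write $\phi=f^*(x,\cdot)$, and suppress $x$ in cuts and predictors. Expectations are over the data and an independent context $x$. A cut obtained by splitting at most $2b$ nodes per depth has at most $1+2b(H-1)+2b(m-1)\le2Z$ pieces. By Assumption 3, this applies to every $Q_{l,h}$.

**Lemma 1.** Let $p=\mathsf{IGW}(P;\psi,\rho)$. Then $\Delta_\psi^P(p)\le\rho$, and for all $q\in\mathcal Q(P)$ and all arms $a$,
$$q(a)\le\frac{|P|}{\rho}\big(\rho+\Delta_\psi^P(q)\big)\,p(a).$$

*Proof.* The first claim holds because $\Delta^P_\psi$ is affine. For the second, let $s=\rho/(\rho+\Delta_\psi^P(q))$. Mix $q$, with weight $s$, with a $\psi$-optimal member of $\mathcal Q(P)$. The mixture is feasible in the definition of every $p^w$. Hence $p(w)\ge p^w(w)/|P|\ge sq(w)/|P|$. The claim follows because $p$ and $q$ are both uniform on $w$. ∎

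The next lemma summarizes one stage.

**Lemma 2.** Consider stage $h$ of epoch $l$. Let $Q=Q_{l,h}$, and let $p_i$ be the allocation used in block $i$. Then $\mathbb E\Delta_\phi^Q(p_i)\le39\rho_i$. Moreover, there is $\zeta\ge0$, depending on the data and on $x$, such that $\mathbb E\zeta\le25\rho_l/(KH)$ and
$$\|\hat f_{l,h}-\phi\|_q^2\le\zeta\big(\rho_l+\zeta+\Delta_\phi^Q(q)\big)\qquad\text{for all }q\in\mathcal Q(Q).$$

*Proof.* Write $D=\Delta^Q_\phi$ and $\hat D_i=\Delta^Q_{\hat y_i}$. Define
$$\xi_i=\frac{2Z}{\rho_i}\|\hat y_i-\phi\|^2_{p_i},\qquad\zeta_0=0,\qquad\zeta_i=16\xi_i+\zeta_{i-1}/4.$$
Lemma 5(i) gives $\mathbb E\xi_i\le\rho_i/(KH)$. Since $\rho_{i-1}\le\sqrt2\rho_i$ and $16+25\sqrt2/4<25$, induction gives $\mathbb E\zeta_i\le25\rho_i/(KH)$.

We claim that, for all $q\in\mathcal Q(Q)$,
$$D(q)\le2\hat D_i(q)+\rho_i+\zeta_i,\qquad\hat D_i(q)\le2D(q)+\rho_i+\zeta_i.\tag{2}$$
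This holds for $i=0$ because $\rho_0\ge1$. Assume it for $i-1$. By Lemma 1,
$$\|\hat y_i-\phi\|_q^2\le\xi_i\big(\rho_i+\hat D_{i-1}(q)\big)\le\xi_i\big(3\rho_i+\zeta_{i-1}+2D(q)\big).\tag{3}$$
Let $\alpha=(\rho_i+\zeta_i)/4$. Jensen's inequality and $\sqrt{st}\le4s+t/16$ give
$$|\langle q,\hat y_i-\phi\rangle|\le\alpha+D(q)/8.$$
Apply this to $q$ and to a minimizer of $D$, and then to $q$ and to a minimizer $\hat q$ of $\hat D_i$. We obtain
$$D(q)\le\hat D_i(q)+2\alpha+\frac{D(q)}8,\qquad\hat D_i(q)\le D(q)-D(\hat q)+2\alpha+\frac{D(q)+D(\hat q)}8.$$
These imply (2) for $i$.

By (2) and Lemma 1, $D(p_i)\le2\rho_i+\rho_{i-1}+\zeta_{i-1}$. The expectation of this is at most $(2+26\sqrt2)\rho_i\le39\rho_i$. For the last statement, take $\zeta=\zeta_l$ and use $\xi_l\le\zeta/16$ and $\zeta_{l-1}\le4\zeta$ in (3). ∎

The allocation in (1) lives on the final cut of an epoch, so it may not be playable in an earlier stage. The next lemma completes its playable part to a full allocation with a comparable gap.

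**Lemma 3.** Let $Q$ be a cut and $q$ any allocation. Let $q^\circ$ be constant on each piece of $Q$, with $0\le q^\circ\le q$. There is $q'\in\mathcal Q(Q)$ with $q'\ge q^\circ$ and
$$\Delta_\phi^Q(q')\le\Delta_\phi(q)+G_\phi(Q).$$

*Proof.* Let $\theta$ be the $k$-th largest value of $\phi$. Every allocation $p$ satisfies
$$\Delta_\phi(p)=\sum_a\Big[\big(\tfrac1k-p(a)\big)(\phi(a)-\theta)_++p(a)(\theta-\phi(a))_+\Big].\tag{4}$$
Let $q_0\in\mathcal Q(Q)$ attain $G_\phi(Q)$. Let $\underline q$ equal $q$ on the singleton pieces of $Q$ and $q^\circ$ elsewhere, and let $\overline q=\max\{\underline q,q_0\}$. Both are constant on pieces and bounded by $1/k$. Their total masses are at most one and at least one, respectively. So some convex combination $q'$ of them lies in $\mathcal Q(Q)$, and $q^\circ\le q'\le q+q_0$.

On a singleton piece, $\frac1k-q'(a)\le\frac1k-q(a)$. Any other piece has at least $2k$ arms. There $q_0(a)\le\frac1{2k}$, and so $\frac1k-q'(a)\le2(\frac1k-q_0(a))$. Comparing terms in (4) gives $\Delta_\phi(q')\le\Delta_\phi(q)+2\Delta_\phi(q_0)$. Subtract $G_\phi(Q)$ from both sides. ∎

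We now show that each epoch improves the routing. Let $G_l=G_\phi(P_l)$.

**Lemma 4.** Let $\bar\zeta$ be the sum of the variables $\zeta$ of Lemma 2 over the $H$ stages of epoch $l$. If $\kappa(\phi)\le\kappa$, then
$$G_l\le\tfrac17\big(G_{l-1}+\rho_l+(16\kappa+1)\bar\zeta\big).$$

*Proof.* Take $q\in\mathcal Q(P_l)$ satisfying (1). For $h<H$, let $q_h^\circ$ equal $q$ on the depth-$h$ pieces of $P_l$ and zero elsewhere. Each such piece belongs to $P_{l,h}$ and was not split in stage $h$. Therefore $\hat f_{l,h}$ is constant on it, and $q^\circ_h$ is constant on each piece of $Q_{l,h}$.

Let $q'_h$ be given by Lemma 3 with $Q=Q_{l,h}$. Since $Q_{l,h}$ refines $P_{l-1}$, we have $G_\phi(Q_{l,h})\le G_{l-1}$. A constant has mean squared error at least $\sigma_\phi^2(u)$ on $u$. Writing $\zeta^{(h)}$ for the variable of stage $h$, Lemma 2 gives
$$\sum_{u\in P_l\text{ of depth }h}q(u)\sigma_\phi^2(u)\le\|\hat f_{l,h}-\phi\|^2_{q'_h}\le\zeta^{(h)}\big(\rho_l+\bar\zeta+\Delta_\phi(q)+G_{l-1}\big).$$
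Single arms have zero variance, so the left sides sum over $h$ to $V_{\phi,P_l}(q)$. By (1) and $\sqrt{st}\le2s+t/8$,
$$\Delta_\phi(q)\le2\kappa\bar\zeta+\tfrac18\big(\rho_l+\bar\zeta+\Delta_\phi(q)+G_{l-1}\big).$$
Rearrange and use $G_l\le\Delta_\phi(q)$. ∎

**Proof of Theorem 1.** Let $\Gamma=1+\kappa/K$ and $g_l=\mathbb E[G_l\mathbf 1\{\kappa(\phi)\le\kappa\}]$. Since $\mathbb E\bar\zeta\le25\rho_l/K$ and $\kappa\ge1$, Lemma 4 gives $g_l\le g_{l-1}/7+61\Gamma\rho_l$. As $g_0\le1\le\rho_0$, induction gives $g_l\le80\Gamma\rho_l$.

In block $i$ of a stage of epoch $l$, we have $\Delta_\phi(p_i)\le\Delta^Q_\phi(p_i)+G_{l-1}$. Because $\rho_{l-1}\le\sqrt2\rho_i$, the expected regret of such a round is at most
$$k(39\rho_i+80\Gamma\rho_{l-1}+\delta_\kappa)\le k(153\Gamma\rho_i+\delta_\kappa).$$
Let $L$ be the epoch containing round $T$. Since $2^{i-1}\rho_{i-1}\le2^i\rho_i/\sqrt2$,
$$R(T)-kT\delta_\kappa\le153k\Gamma H\sum_{l=1}^L\sum_{i=1}^l2^i\rho_i=O(k\Gamma H2^L\rho_L).$$
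If $L\ge2$, then epoch $L-1$ was completed, so $H2^{L-1}\le T$. Therefore
$$kH2^L\rho_L\le k\sqrt{18KHZ/c}\,\Big(\sqrt{2HT\log(e|\mathcal F|)}+2\epsilon T\Big)=O\big(H\sqrt K\,\mathsf B(T)\big),$$
which gives the bound. If $L=1$, then $T\le2H$, and the bound follows from $R(T)\le kT$.

There are at most $HL^2$ oracle calls. A round evaluates the $H$ predictors defining $P_{l-1}$, the $h$ predictors defining $P_{l,h}$, and $\hat y_{i-1}$. Each returns a subtree of size $O(Z)$, and these subtrees can be merged in linear time. Adding the cost of playing IGW gives the stated running time. ∎

**Proof of Theorem 2.** In round $t$, form the distribution
$$w_t(f)\propto\exp\Big(-\frac1{2k}\sum_{s<t}\sum_{a\in\Phi_s}(f(x_s,a)-r_s(a))^2\Big).$$
Consider the nodes on which $f(x_t,\cdot)$ is non-constant with $w_t$-probability above $1/2$. This set is closed under taking ancestors, and it has at most $2b$ nodes per depth. Splitting exactly these nodes gives a cut $P$ with $|P|\le2Z$. Play $p=\mathsf{IGW}(P;\psi,\rho)$, where
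$$\psi=\mathbb E_{f\sim w_t}f(x_t,\cdot),\qquad\rho^2=18c^{-1}KZ\big(T^{-1}\log(e|\mathcal F|)+\epsilon^2\big).$$

Let $\phi=f^*(x_t,\cdot)$, $e_t=\mathbb E_{f\sim w_t}\|f-\phi\|_p^2$ and $\xi_t=2Ze_t/\rho$. Suppose that $\kappa(\phi)\le\kappa$. Take $q\in\mathcal Q(P)$ satisfying (1), and put $d=\Delta^P_\psi(q)$. By Lemma 1,
$$E:=\mathbb E_{f\sim w_t}\|f-\phi\|_q^2\le\xi_t(\rho+d).$$
On each piece of $P$, $f$ is constant with probability at least $1/2$. Hence $V_{\phi,P}(q)\le2E$, and
$$\begin{aligned}\Delta_\phi(p)&=\Delta_\phi(q)+\langle q,\phi-\psi\rangle+\langle q-p,\psi\rangle+\langle p,\psi-\phi\rangle\\&\le\sqrt{2\kappa E}+\sqrt E+(\rho-d)+\sqrt{e_t}\\&\le3\sqrt{\kappa\xi_t(\rho+d)}+\rho-d+\sqrt{\xi_t\rho}\ \le\ 3\rho+3\kappa\xi_t.\end{aligned}$$
The last step uses $\sqrt{yz}\le y/4+z$ twice. Lemma 5(ii) gives $\sum_t\mathbb E\xi_t\le T\rho/K$. Therefore $R(T)\le3kT\rho(1+\kappa/K)+kT\delta_\kappa$. ∎

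## B Regression Martingale Bound

We use the standard exponential-moment argument (see, e.g., Zhang, 2006).

**Lemma 5.** Let Assumptions 1 and 2 hold.

(i) Suppose that a map $x\mapsto p(x)$, fixed given the past, is played for $n$ rounds. Let $\hat y$ be the least-squares fit to those rounds. Then, for an independent context $x$,
$$\mathbb E\|\hat y(x,\cdot)-f^*(x,\cdot)\|^2_{p(x)}\le\frac9c\Big(\frac{\log|\mathcal F|}n+\epsilon^2\Big).$$

(ii) In the proof of Theorem 2, $\sum_{t\le T}\mathbb Ee_t\le\frac9c(\log|\mathcal F|+\epsilon^2T)$.

*Proof.* Fix $f$ and a round $t$ in which $p$ is played. Put $\chi=f(x_t,\cdot)-f^*(x_t,\cdot)$ and
$$Y_t(f)=\frac1k\sum_{a\in\Phi_t}\Big[(f(x_t,a)-r_t(a))^2-(f^*(x_t,a)-r_t(a))^2\Big],\qquad W=\frac1k\sum_{a\in\Phi_t}\chi(a)^2.$$
Note that $W\in[0,1]$. Assumption 1 and $2\epsilon|\chi|\le\chi^2/2+2\epsilon^2$ give
$$-\frac{Y_t(f)}2\le-\frac W4+\epsilon^2+\frac1k\sum_{a\in\Phi_t}\chi(a)\big(r_t(a)-\mathbb E[r_t(a)\mid x_t]\big).$$
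Given $x_t,\mathcal A_t,\Phi_t$ and the past, the last term is centered and lies in an interval of length at most $\sqrt W$. By Hoeffding's lemma, the conditional mean of $e^{-Y_t(f)/2}$ is at most $e^{\epsilon^2-W/8}\le e^{\epsilon^2}(1-W/9)$. Assumption 2 then gives
$$\mathbb E\big[e^{-Y_t(f)/2}\mid x_t,\text{past}\big]\le e^{\epsilon^2}\big(1-\tfrac c9\|\chi\|_p^2\big).\tag{5}$$

(i) Let $e(f)=\mathbb E_x\|f(x,\cdot)-f^*(x,\cdot)\|_{p(x)}^2$. Iterating (5) and summing over $f$ gives
$$\mathbb E\sum_{f\in\mathcal F}\exp\Big(-\tfrac12\sum_tY_t(f)+\tfrac{cn}9e(f)-n\epsilon^2\Big)\le|\mathcal F|.$$
Keep only the term $f=\hat y$, for which $\sum_tY_t(\hat y)\le0$, and apply Jensen's inequality.

(ii) Let $U_t=\sum_f\exp(-\frac12\sum_{s\le t}Y_s(f))$, so that $U_t/U_{t-1}=\mathbb E_{f\sim w_t}e^{-Y_t(f)/2}$. By Jensen's inequality and (5), $\mathbb E\log(U_t/U_{t-1})\le\epsilon^2-\frac c9\mathbb Ee_t$. Sum over $t$, using $U_0=|\mathcal F|$ and $U_T\ge1$. ∎

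## C Proofs of the Lower Bounds

**Proof of Theorem 3.** Write $\kappa=\kappa(\phi)$, $G=G_\phi(P)$, $\Delta=\Delta_\phi$ and $V=V_{\phi,P}$. Since $P$ is a bottleneck cut, every $q\in\mathcal Q(P)$ satisfies $\kappa V(q)\le\Delta(q)^2$.

Mix $q$, with weight $G/\Delta(q)$, with a minimizer of $\Delta$ over $\mathcal Q(P)$. The mixture has gap at most $2G$, and its value of $V$ is at least $GV(q)/\Delta(q)$. Applying the previous inequality to the mixture gives
$$V(q)\le4G\Delta(q)/\kappa\qquad\text{for all }q\in\mathcal Q(P).\tag{6}$$

*The class.* Identify $\mathcal A$ with $\mathbb Z_2^{H-1}\times\mathbb Z_m$, so that a node of depth $h$ fixes the first $h$ coordinates. For $z\in\mathcal A$, let $\pi_z$ act on each depth-$h$ piece of $P$ by adding the last $H-h$ coordinates of $z$. This is an automorphism of $\mathcal T$. If $z$ is uniform, then $\pi_z(a)$ is uniform on the piece containing $a$. Set
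$$n=\lfloor T/N\rfloor,\qquad\beta=\min\Big\{\frac12,\frac1{64G}\sqrt{\frac\kappa{ckn}}\Big\},\qquad\phi_z=\frac14+\beta\,\phi\circ\pi_z,\qquad\bar\phi=\mathbb E_z\phi_z.$$
As in Agarwal et al. (2012), we use $N$ independent problems. Contexts are uniform on $[N]$, and $\mathcal F$ consists of all functions with $f(i,\cdot)=\phi_{z_i}$. Rewards are independent Bernoulli variables, and each chosen arm is revealed independently with probability $c$. Draw the $z_i$ of $f^*$ independently and uniformly.

*One context.* Fix $i$ and write $z=z_i$. Condition on the other $z_j$ and on a context sequence in which $i$ occurs at least $n$ times. Let $S_s$ be the set chosen at the $s$-th occurrence of $i$. Define $q_s\in\mathcal Q(P)$ by $q_s(u)=|S_s\cap u|/k$.

Let $\nu$ be the first index with $D:=\sum_{s\le\nu}\Delta(q_s)\ge nG$. Then $\nu\le n$. Let $k\beta X_s\ge0$ be the regret of $S_s$ under $\phi_z$, and let $X=\sum_{s\le\nu}X_s$.

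Consider a reference experiment in which the rewards at context $i$ have means $\bar\phi$. There the trajectory is independent of $z$. Given the trajectory, $X_s$ has mean $\Delta(q_s)$. By convexity and $\kappa\ge1$, its variance is at most $V(q_s)\le\Delta(q_s)^2$. So $X$ has conditional mean $D$ and conditional standard deviation at most $D$. The Paley–Zygmund inequality shows that $X\ge nG/2$ with probability at least $1/8$.

This event depends only on $z$ and the history up to the choice of $S_\nu$. For Bernoulli means $y,y'\in[1/4,3/4]$, the Kullback–Leibler divergence is at most $\frac{16}3(y-y')^2$. By the chain rule and (6), the divergence from the reference law of these variables to their true law is at most
$$\frac{16}3ck\beta^2\,\mathbb E_{\rm ref}\sum_{s<\nu}V(q_s)\le\frac{64ck\beta^2G^2n}{3\kappa}\le\frac1{192}.$$
By Pinsker's inequality, the event has true probability at least $1/16$. The conditional expected regret at context $i$ is therefore at least $k\beta nG/32$.

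*Summing over contexts.* A binomial variable is at least the integer part of its mean with probability at least $1/2$. So the average regret is at least $Nk\beta nG/64\ge k\beta GT/128$. Substitute the value of $\beta$ and use $n\le T/N$. ∎

Both parts of Theorem 4 follow from the next lemma. It uses a null instance on which exploration is costly, as in lower bounds for model selection (Marinov and Zimmert, 2021).

**Lemma 6.** Let $k=c=1$, $N\ge A^8$ and $R_0\ge\sqrt{T\log N}$. Let $J$ be a family of at least $128$ disjoint nonempty sets of arms, called *cells*, and put
$$\beta=\min\Big\{\frac18,\frac{|J|\log N}{128R_0}\Big\}.$$
Let $f_0$ be a profile that equals $1/2$ on every cell and has maximum $1/2+\beta/2$. Let contexts be uniform on $\{\pm1\}^N$, let rewards be Bernoulli, and define
$$f_{j,\theta}(x,a)=f_0(a)+\beta x_\theta\mathbf 1\{a\in j\},\qquad j\in J,\ \theta\in[N].$$
An algorithm with regret at most $R_0$ under $f_0$ has regret at least $\beta T/16$ under some $f_{j,\theta}$.

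*Proof.* Let $n_j$ count the pulls in cell $j$, and let $n=8\min\{T,2R_0/\beta\}/|J|$. Then $n\le T/16$ and $4\beta^2n\le\frac12\log N$. Under $f_0$, every pull in a cell costs $\beta/2$. So some cell $j$ has $\mathbb E_0n_j\le n/8$, and the event $\mathcal E=\{n_j\le n\}$ has $\mathbb P_0(\mathcal E)\ge7/8$.

Let $I_t$ indicate that round $t$ is one of the first $\lfloor n\rfloor$ pulls in $j$, and let $r_t$ denote the observed reward. Define
$$L_{\theta,t}=\prod_{s\le t}\big(1+2\beta I_sx_{s,\theta}(2r_s-1)\big),\qquad\bar L_t=\frac1N\sum_\theta L_{\theta,t}.$$
These are martingales under $\mathbb P_0$, and $\mathbb E_0L_{\theta,t}^2\le(1+4\beta^2)^n\le\sqrt N$. The coordinates of $x_t$ are independent signs, independent of the past. Hence
$$\mathbb E_0(\bar L_t-\bar L_{t-1})^2\le4\beta^2\,\mathbb E_0\Big(\frac1N\sum_\theta L_{\theta,t-1}x_{t,\theta}\Big)^2\le\frac{4\beta^2}{\sqrt N}.$$
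Using $|J|^2\le N^{1/4}$ and $\log N\le2N^{1/4}$, we obtain
$$\mathbb E_0(\bar L_T-1)^2\le\frac{4T\beta^2}{\sqrt N}\le\frac{4|J|^2\log N}{128^2\sqrt N}\le\frac1{64}.$$
Now draw $\theta$ uniformly and run the algorithm under $f_{j,\theta}$. On $\mathcal E$, the likelihood ratio of this mixture to $\mathbb P_0$ is $\bar L_T$. So $\mathcal E$ has probability at least $7/8-1/8=3/4$.

Let $X$ count the rounds with $x_{t,\theta}=1$. Each such round costs at least $\beta/2$ unless cell $j$ is pulled. The average regret is therefore at least
$$\frac\beta2\,\mathbb E[(X-n)\mathbf 1_{\mathcal E}]\ge\frac\beta2\Big(\frac T2-\frac T4-\frac T{16}\Big)\ge\frac{\beta T}{16}.\qquad∎$$

**Proof of Theorem 4.** In both parts, $\mathcal F$ consists of $f_0$ and the functions $f_{j,\theta}$, so $|\mathcal F|\le AN+1\le N^2$.

(i) Let $b'$ and $\kappa'$ be the largest powers of two with $b'\le b-1$ and $\kappa'\le\kappa$. From each of the $b'$ nodes at depth $\log_2b'$, follow left children down to an arm. Call the right children along each path its *steps*, numbered $1,2,\dots$ from the top.

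Let $f_0$ equal $1/2$ on odd steps and $0$ elsewhere. Then raise the first step of one path, the *safe* step, to $1/2+\beta/2$. Divide every other odd step with at least $\kappa'$ arms into its $\kappa'$ descendants of equal size. These are the cells.

Since $b\kappa\le\sqrt A$, each path has at least $H/4$ odd steps with at least $\kappa'$ arms. Also $H\ge14$. Hence
$$|J|\ge\kappa'(b'H/4-1)\ge\max\{128,\ \kappa Z/64\}.$$
Every non-constant node is an ancestor of the end of a path or of the cell $j$. So the width is at most $b'+1\le b$.

We bound the index by Proposition 1(i). A best arm lies in the safe step or in cell $j$, and hence in an odd step. Consider a proper ancestor of that step. At least a quarter of its arms have value $0$, and at least a quarter have value at least $3/8$. Its variance is thus at least $\frac1{16}\cdot\frac9{64}$. All values are at most $5/8$, so $\lambda^2=45$ suffices for such nodes.

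A node inside that step which contains the best arm is either constant or has two values, with the larger on a fraction at least $1/\kappa'$ of its arms. So $\lambda^2=\kappa'$ suffices there. For $f_0$, only the constant case occurs. Lemma 6 now gives (i).

(ii) Use the same $f_0$ with $b'=1$. Let the cells be the single arms of all odd steps other than the safe one, so that $|J|\ge A/8\ge128$. Let $\mathcal T_j$ be the tree obtained by exchanging arm $j$ with an arm of the deepest odd step. That step has at most two arms, and the exchange does not change $f_0$.

By the argument in (i), the profiles of $f_0$ and $f_{j,\theta}$ have width at most $2$ and index at most $45$ on $\mathcal T_j$. Apply Lemma 6 with $R_0=\sqrt{AT\log N}$. ∎

## D Bounds on the Routing Index

**Proof of Proposition 1.** (i) Given a cut $P$, define $q\in\mathcal Q(P)$ by $q(u)=|S^*\cap u|/k$. Then
$$\Delta_\phi(q)=\frac1k\sum_{u\in P}\sum_{a\in S^*\cap u}\big(\phi(a)-\mu_\phi(u)\big)\le\lambda\sum_{u\in P}q(u)\sigma_\phi(u)\le\lambda\sqrt{V_{\phi,P}(q)}.$$
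Since $(\phi(a)-\mu_\phi(u))^2\le|u|\sigma_\phi^2(u)$ for $a\in u$, the choice $\lambda^2=A$ is always valid.

(ii) and (iii). We first claim that $j$ disjoint nodes inside $u$ which do not cover $u$ leave at least a $2^{-j}$ fraction of it uncovered. This is clear for $j=0$. If the children of $u$ are arms, the uncovered fraction is $(m-j)/m\ge1/(j+1)\ge2^{-j}$. Otherwise, some child of $u$ is not covered and contains at most $j-1$ of the nodes, so the claim follows by induction.

Now fix $j\ge1$ and $\eta\in(0,1]$. Nodes inside a piece satisfy the condition in (i) with $\lambda=0$. There are fewer than $Z$ other nodes, and each is a union of pieces. Let $u$ be one of them. By the claim, each of its $j+1$ largest pieces occupies a fraction at least $2^{-j}/Z$ of $u$.

- If $u$ has at most $j+1$ pieces, then $(\phi(a)-\mu_\phi(u))^2\le2^jZ\sigma^2_\phi(u)$ for all $a\in u$.
- If two of its $j+1$ largest pieces differ in value by at least $\eta$, then $\sigma_\phi^2(u)\ge2^{-j}\eta^2/(2Z)$.

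In either case, $\lambda^2=2^{j+1}Z/\eta^2$ suffices for $u$. Taking $j=1$ proves (ii).

For (iii), take $\eta=\tau2^{-j-1}$. Both cases fail only if $j$ specified values lie within $\eta$ of the value on the largest piece. This has probability at most $(2\eta/\tau)^j=2^{-j^2}$. A union bound over $u$ completes the proof. ∎
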